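\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\cC}{\mathcal{C}}

\title{The Heavy Tails of SGD from a Maximum Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic gradient descent (SGD) with a constant stepsize can turn light-tailed data into heavy-tailed iterates. For linear regression, the main theorem of G\"urb\"uzbalaban, \c{S}im\c{s}ekli and Zhu states that the stationary distribution has an exact power-law tail in every direction. The existing derivations invoke versions of Kesten's theorem on random matrix recursions, which rest on a change of measure, a Markov renewal theorem, and a separate argument for the positivity of the tail constant. In this paper, we give a short and self-contained proof that uses no renewal theory. A single barrier function, combined with a maximum principle, yields the upper bound on the tail, the existence of the limit, and its positivity. The deepest tool is the Arzel\`a--Ascoli theorem. The proof covers every dimension and batch-size, and it requires neither a density for the data nor any condition on the inverses of the iteration matrices.
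\end{abstract}

\section{Introduction}

Linear regression asks for a minimizer of the population risk
\begin{equation}
\min\nolimits_{x\in\R^d}\ (1/2)\,\E_{(a,y)\sim\mathcal D}\big[(a^Tx-y)^2\big],
\end{equation}
where $\mathcal D$ is the joint law of an input $a\in\R^d$ and a response $y\in\R$. Given a stream of independent samples $(a_i,y_i)$ from $\mathcal D$, stochastic gradient descent (SGD) with stepsize $\eta>0$ and batch-size $b\ge1$ computes
\begin{equation}\label{eq:sgd}
x_k=x_{k-1}-(\eta/b)\sum\nolimits_{i\in\Omega_k}a_i(a_i^Tx_{k-1}-y_i),\qquad \Omega_k:=\{b(k-1)+1,\dots,bk\}.
\end{equation}

Heavy tails have been observed in the gradient noise \citep{SSG19} and in the weight matrices \citep{MM19} of neural networks. \citet{GSZ21} traced them to the multiplicative noise in SGD, as did \citet{HM20} in concurrent work. The main theorem of the former paper (Theorem~2 there) says that the stationary solution $x_\infty$ of \eqref{eq:sgd} satisfies $\PP(u^Tx_\infty>t)\sim e_\alpha(u)t^{-\alpha}$ with $e_\alpha(u)>0$ in every direction $u$, even though the data have moments of all orders.

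That theorem was derived from a result of \citet{AM12}, which goes back to \citet{Kes73}; see also \citet[Theorem~4.4.15]{BDM16}. Later, \citet{DM24} pointed out two gaps in the verification of the hypotheses. The iteration matrix is symmetric, so for $d\ge2$ it has no density on the space of all matrices, and the moment bound for its inverse uses an invalid inequality. They appealed instead to the theorem of \citet{GLP16} on irreducible and proximal matrices, and they proved the required moment bound on the inverse for inputs with a bounded, sufficiently fast decaying density.

In both derivations, the difficulty lies in the quoted theorem. Its proof tilts the law of the matrices, establishes ergodic properties of the resulting Markov chain on the sphere, checks that an associated random walk is non-arithmetic with positive drift, and applies a Markov renewal theorem in the spirit of \citet{Kes74}. Further work is then needed to show that the limit is not zero. The shortest proof of this kind that we know is that of \citet{AM12}, which combines regeneration of Harris chains with the implicit renewal theory of \citet{Gol91}. In dimension one, \citet{BD16} gave a simple argument for positivity, which takes renewal-theoretic tail estimates as its input.

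\textbf{Contributions.} We prove the theorem of \citet{GSZ21} in full and from first principles. We study the tail as a function of the vector $v=u/t$ near the origin, and we compare it with one barrier function. This comparison is used three times: (i) it bounds the tail from above by a multiple of $t^{-\alpha}$; (ii) it upgrades convergence along one sequence of scales, which comes from compactness, to convergence along all scales; (iii) it bounds the tail from below, because one minus a concentration function of $v^Tx_\infty$ is superharmonic in $v$. There is no change of measure, no ergodic theory or spectral gap on the sphere, no stopping time, and no renewal or Tauberian theorem. The inverse of the iteration matrix never appears, and neither does a density, so the two gaps above do not arise.

Several ingredients are borrowed. Treating the tail as the solution of a linear equation with a small error is the idea of \citet{Gol91}, and \citet{Gui06} describes the passage to the limiting equation as a linearization at infinity. Homogeneous eigenfunctions are central in \citet{Kes73} and \citet{GLP16}; we construct them by the classical resolvent argument of Perron--Frobenius theory. Taking a limit along a sequence that realizes a $\limsup$ goes back to \citet{EFP49}, and here it takes the place of the Choquet--Deny lemma of \citet{Kes74} and \citet{Men13}. Barriers are standard in elliptic equations, and our lower bound is modeled on Hopf's lemma \citep[Chapter~3]{GT01}. Concentration functions and their monotonicity under convolution are due to \citet{Lev37}; they replace the symmetrization inequality used by \citet{Gol91}. What we believe to be new is the use of a barrier in place of renewal theory for this problem, together with the superharmonicity argument in (iii).

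\section{Technical Background}\label{sec:bg}

\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm, $B$ for the closed unit ball, $\Sph$ for the unit sphere, and $\mathbf e_1,\dots,\mathbf e_d$ for the standard basis. We set $z^+:=\max(z,0)$. The letter $C$ denotes a finite constant that may change from line to line. A function $f$ on $\R^d$ is \emph{$s$-homogeneous} if $f(tv)=t^sf(v)$ for $t>0$. If such a function is continuous and positive on $\Sph$, then it lies between two positive multiples of $\|v\|^s$.

\textbf{Moments of matrix products.} Let $M,M_1,M_2,\dots$ be i.i.d.\ random matrices with all moments finite, and put $\Pi_k:=M_k\cdots M_1$ and $\Pi_0:=I$. For $s>0$, the sequence $\E\|\Pi_k\|^s$ is submultiplicative, so by Fekete's lemma
\begin{equation}\label{eq:h}
h(s):=\lim_{k\to\infty}\big(\E\|\Pi_k\|^s\big)^{1/k}\ \text{ exists, and }\ \E\|\Pi_k\|^s\ge h(s)^k\ \text{ for all }k.
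\end{equation}
By Jensen's inequality, $h(s)^{1/s}$ is nondecreasing in $s$.

\textbf{Harmonic functions.} Let $\cC$ be the space of continuous real functions on $\R^d$ of at most polynomial growth, and define $T:\cC\to\cC$ by
\[
Tf(v):=\E f(Mv).
\]
This operator is linear, preserves order, commutes with dilations of $v$, and satisfies $T^kf(v)=\E f(\Pi_kv)$. We call $f$ \emph{harmonic} if $Tf=f$ and \emph{superharmonic} if $Tf\le f$.

\section{Setup and Main Theoretical Results}\label{sec:main}

The iteration \eqref{eq:sgd} is the affine recursion
\begin{equation}\label{eq:rec}
x_k=M_kx_{k-1}+q_k,\qquad M_k:=I-\frac\eta b\sum_{i\in\Omega_k}a_ia_i^T,\qquad q_k:=\frac\eta b\sum_{i\in\Omega_k}a_iy_i.
\end{equation}
The pairs $(M_k,q_k)$ are i.i.d.\ copies of a pair $(M,q)$, and from now on $h$ and $T$ refer to this symmetric matrix $M$. A \emph{stationary solution} is a random vector $x_\infty$, independent of $(M,q)$, such that $Mx_\infty+q$ has the same law as $x_\infty$. We make two assumptions on the data.
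\begin{itemize}
\item[\textbf{(A1)}] The law of $a$ has support $\R^d$, and all moments of $a$ and $y$ are finite.
\item[\textbf{(A2)}] There is no $x\in\R^d$ at which the stochastic gradient $a(a^Tx-y)$ vanishes almost surely.
\end{itemize}
\citet{GSZ21} take $\mathcal D$ to have support $\R^d\times\R$, with continuous marginals and all moments finite. Both of our assumptions then hold, the second because $\{(a,y):a(a^Tx-y)\ne0\}$ is a nonempty open set. Assumption \textbf{(A2)} cannot be dropped, since without it a point mass is stationary.

\begin{theorem}\label{thm:main}
Assume \textbf{(A1)}--\textbf{(A2)}, and suppose that the equation $h(s)=1$ has exactly one positive solution $\alpha$. Then \eqref{eq:rec} has a stationary solution $x_\infty$, unique in law, and $x_k\to x_\infty$ in distribution for every initial point $x_0$. Moreover, there is a continuous function $e_\alpha:\Sph\to(0,\infty)$ such that
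\begin{equation}\label{eq:tail}
\lim_{t\to\infty}t^\alpha\,\PP\big(u^Tx_\infty>t\big)=e_\alpha(u)\qquad\text{for every }u\in\Sph.
\end{equation}
\end{theorem}

This contains Theorem~2 of \citet{GSZ21}. The statement there also assumes that the top Lyapunov exponent $\rho$ is negative, a hypothesis that we will not need separately. Complete proofs are in the Appendix.

To describe the method, we fix two exponents for the rest of the paper:
\begin{equation}\label{eq:pbeta}
\max(0,\alpha-1)<p<\alpha,\qquad \beta:=p+1>\alpha.
\end{equation}
Since $h(s)^{1/s}$ is nondecreasing and equals $1$ only at $s=\alpha$, we have
\begin{equation}\label{eq:hpbeta}
h(p)<1<h(\beta).
\end{equation}
Let $F(v)$ be a smoothed version of $\PP(v^Tx_\infty>1)$, so that \eqref{eq:tail} concerns the behavior of $F$ as $v\to0$. Stationarity gives $F-TF=O(\|v\|^\beta)$; that is, $F$ is harmonic up to an error of smaller order than $\|v\|^\alpha$. The next result controls such functions near the origin, and it is our substitute for the renewal theorem.

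\begin{proposition}\label{prop:barrier}
Under the assumptions of Theorem~\ref{thm:main}, there exist a constant $K$ and an even, $\alpha$-homogeneous, harmonic function $r\in\cC$, positive on $\Sph$, with the following properties.

(i) Let $\delta\ge0$, and let $f\in\cC$ satisfy $f(v)=O(\|v\|^p)$ on $B$. If
\[
|f(v)-Tf(v)|\le\delta\|v\|^\beta\ \text{ for }v\in B,\qquad |f(v)|\le\delta\|v\|^\beta\ \text{ for }v\notin B,
\]
then $|f|\le K\delta\,r$ on $B$.

(ii) If $G\in\cC$ is nonnegative and superharmonic, and $\inf_{v\notin B}G(v)>0$, then $G\ge c\,r$ on $B$ for some $c>0$.
\end{proposition}

Part (i), applied to $F$, shows that $L:=\limsup_{v\to0}F(v)/r(v)$ is finite. Along scales that realize this $\limsup$, the rescaled functions $t^\alpha F(\cdot/t)$ have a harmonic limit that touches $Lr$ from below, and this limit must equal $Lr$. Part (i), applied to $t^\alpha F(\cdot/t)-Lr$, then shows that $F/r$ remains close to $L$ at all smaller scales. Finally, part (ii) shows that the limit is positive. In particular, $e_\alpha$ is a constant multiple of $r$.

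\textbf{Further Discussions.} Avoiding $M^{-1}$ is more than a convenience, because the data assumptions of \citet{GSZ21} do not imply any moment bound on it. For example, when $b=\eta=1$, the matrix $M$ has the eigenvalue $1-\|a\|^2$. Let $a$ be spherically symmetric, and let $\|a\|^2$ have a positive, exponentially decaying density that is proportional to $1/(|z-1|\log^2|z-1|)$ near $z=1$. Then $a$ has a density, full support and all moments, but $\E\log^+\|M^{-1}\|=\infty$.

On the other hand, the full support of $a$ is what keeps our proof short, since it makes the minimum principle (Lemma~\ref{lem:min}) elementary. The results of \citet{GLP16} and \citet{DM24} also apply to finitely supported data, which lie outside the scope of Theorem~\ref{thm:main}.

\section{Conclusion and Future Directions}

We derived the power-law tails of SGD for linear regression from a maximum principle and one barrier function. Two questions seem natural. (i) The compactness step gives no rate in \eqref{eq:tail}, and a quantitative minimum principle might provide one. (ii) It would be interesting to find an equally elementary replacement for Lemma~\ref{lem:min} when the samples are drawn from a finite dataset.

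\appendix

\section{Proofs of Main Results}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Lemma~\ref{lem:stat} gives existence, uniqueness and convergence in distribution. It also shows that $X:=x_\infty$ is not almost surely constant and that $\E\|X\|^p<\infty$. We take $X$ independent of $(M,q)$, let $r$ be as in Proposition~\ref{prop:barrier}, and prove \eqref{eq:tail} in three parts.

\medskip
\textbf{(I) The upper bound.} Fix $\epsilon\in(0,1]$; constants may depend on it. Put
\[
\psi(z):=\min\{1,(z-1)^+/\epsilon\},\qquad F(v):=\E\,\psi(v^TX).
\]
The function $F$ is continuous, and $0\le F(v)\le\min\{1,\|v\|^p\,\E\|X\|^p\}$. Since $\mathbf 1_{z>1+\epsilon}\le\psi(z)\le\mathbf 1_{z>1}$,
\begin{equation}\label{eq:sandwich}
F(u/t)\le\PP(u^TX>t)\le F\big((1+\epsilon)u/t\big),\qquad u\in\Sph,\ t>0.
\end{equation}
By stationarity, $F(v)=\E\,\psi(v^TMX+v^Tq)$, and by the symmetry of $M$, $TF(v)=\E\,\psi(v^TMX)$. We also have $|\psi(z)-\psi(z')|\le\epsilon^{-1}|z-z'|\,(|z|+|z'|)^p$, because $\psi$ is $\epsilon^{-1}$-Lipschitz and the left side vanishes unless $|z|+|z'|>1$. Hence, for all $v\in\R^d$,
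\begin{equation}\label{eq:error}
|F(v)-TF(v)|\le\epsilon^{-1}\|v\|^{p+1}\,\E\Big[\|q\|\big(2\|M\|\|X\|+\|q\|\big)^p\Big]=C\|v\|^\beta.
\end{equation}
The expectation is finite because $X$ is independent of $(M,q)$, which has all moments. Proposition~\ref{prop:barrier}(i) now gives $F\le Cr$ on $B$, and this bound extends to $\R^d$ since $F\le1$. Applying \eqref{eq:sandwich} with $u=\pm\mathbf e_1,\dots,\pm\mathbf e_d$, we get
\begin{equation}\label{eq:upper}
\PP(\|X\|>t)\le Ct^{-\alpha},\qquad t>0.
\end{equation}

\medskip
\textbf{(II) The limit exists.} Let $F_t(v):=t^\alpha F(v/t)$. By (I), for all $t>0$ and $v\in\R^d$,
\begin{equation}\label{eq:scaled}
0\le F_t(v)\le Cr(v),\qquad |F_t(v)-TF_t(v)|\le Ct^{\alpha-\beta}\|v\|^\beta.
\end{equation}
The family $(F_t)_{t>0}$ is equicontinuous on bounded sets. Indeed, let $\|v\|,\|v'\|\le R$ and $N>0$. Both $\psi(v^TX/t)$ and $\psi(v'^TX/t)$ vanish unless $\|X\|>t/R$, and they differ by at most $\epsilon^{-1}N\|v-v'\|$ unless $\|X\|>Nt$. So \eqref{eq:upper} gives
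\[
|F_t(v)-F_t(v')|\le C\big(R^\alpha N\|v-v'\|+N^{-\alpha}\big),
\]
and $N$ is arbitrary.

Let $L:=\limsup_{v\to0}F(v)/r(v)$, which is finite by (I). Choose $t_n\to\infty$ and $u_n\in\Sph$ such that
\[
F_{t_n}(u_n)/r(u_n)=F(u_n/t_n)/r(u_n/t_n)\to L.
\]
By the Arzel\`a--Ascoli theorem, we may pass to a subsequence along which $u_n\to u_*$ and $F_{t_n}\to F_\infty$ locally uniformly. By \eqref{eq:scaled} and dominated convergence, $F_\infty\in\cC$ is harmonic. The definition of $L$ gives $F_\infty\le Lr$, and equality holds at $u_*$. Lemma~\ref{lem:min}, applied to $Lr-F_\infty$, shows that $F_\infty=Lr$.

Thus $f_n:=F_{t_n}-Lr$ tends to zero locally uniformly. By \eqref{eq:scaled}, it satisfies $|f_n(v)|\le C\|v\|^\alpha$, and for every $R>1$,
\[
\sup_{v\ne0}\frac{|f_n(v)-Tf_n(v)|}{\|v\|^\beta}\le Ct_n^{\alpha-\beta},\qquad
\sup_{v\notin B}\frac{|f_n(v)|}{\|v\|^\beta}\le\sup_{\|v\|\le R}|f_n(v)|+CR^{\alpha-\beta}.
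\]
Since $\beta>\alpha$, both left sides tend to zero as $n\to\infty$. Hence Proposition~\ref{prop:barrier}(i) applies to $f_n$ with constants $\delta_n\to0$. It gives $|f_n|\le K\delta_nr$ on $B$, that is,
\[
|F(v)/r(v)-L|\le K\delta_n\qquad\text{whenever }0<\|v\|\le1/t_n.
\]
Therefore $F(v)/r(v)\to L$ as $v\to0$.

It remains to remove the smoothing. By \eqref{eq:sandwich}, every limit point of $t^\alpha\PP(u^TX>t)/r(u)$ as $t\to\infty$ lies in $[L,(1+\epsilon)^\alpha L]$, where $L$ depends on $\epsilon$ but not on $u$. So any two such limit points $\ell,\ell'$, for the same or for different $u$, are finite and satisfy $\ell\le(1+\epsilon)^\alpha\ell'$. As $\epsilon$ is arbitrary, they all equal one number $c_0\in[0,\infty)$, and
\begin{equation}\label{eq:limit}
\lim_{t\to\infty}t^\alpha\,\PP(u^TX>t)=c_0\,r(u),\qquad u\in\Sph.
\end{equation}

\medskip
\textbf{(III) The limit is positive.} Take $\epsilon=1$ in the definition of $\psi$, and put
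\[
G(v):=\inf_{z\in\R}\E\,\psi\big(|v^TX-z|\big)\in[0,1].
\]
This function is continuous, since $|G(v)-G(v')|\le\E\min\{1,\|v-v'\|\|X\|\}$. For every $z\in\R$, stationarity and conditioning on $(M,q)$ give
\[
\E\,\psi\big(|v^TX-z|\big)=\E\,\psi\big(|(Mv)^TX-(z-v^Tq)|\big)\ge\E\,G(Mv).
\]
Taking the infimum over $z$, we see that $G$ is superharmonic.

Next, $G$ is not identically zero. The support of $X$ contains two distinct points $x,x'$, and we choose $v$ with $v^T(x-x')=6$. The events $\{|v^T(X-x)|<1\}$ and $\{|v^T(X-x')|<1\}$ have positive probability. For each $z$, we have $|v^TX-z|\ge2$ on at least one of them, so $G(v)$ is at least the smaller of the two probabilities.

By Lemma~\ref{lem:min}, $G$ is positive on $\Sph$. Since $G(tv)=\inf_z\E\,\psi(t|v^TX-z|)$ is nondecreasing in $t>0$, we get $\inf_{v\notin B}G(v)\ge\min_{\Sph}G>0$. Proposition~\ref{prop:barrier}(ii) gives $G\ge cr$ on $B$ with $c>0$. Choosing $z=0$ in the definition of $G$, we obtain for $u\in\Sph$ and $t\ge1$
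\[
c\,r(u)\le t^\alpha G(u/t)\le t^\alpha\,\PP(|u^TX|>t).
\]
By \eqref{eq:limit} and the evenness of $r$, the right side tends to $2c_0r(u)$. Hence $c_0>0$, and \eqref{eq:tail} holds with the positive continuous function $e_\alpha:=c_0r$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:barrier}}

\begin{proof}
Let $r:=r_\alpha$ and $r_\beta$ be given by Lemma~\ref{lem:eigen}. Since $h(\alpha)=1$, the function $r$ is harmonic. Our barrier is
\[
w(v):=\kappa\,r_\beta(v)-\|v\|^{\beta+1}.
\]
It satisfies
\[
Tw(v)-w(v)\ge\kappa\,(h(\beta)-1)\,r_\beta(v)-\|v\|^{\beta+1}\,\E\|M\|^{\beta+1}.
\]
As $h(\beta)>1$, we can fix $\kappa$ so large that
\begin{equation}\label{eq:w}
w(v)\ge0\quad\text{and}\quad Tw(v)-w(v)\ge\|v\|^\beta\qquad\text{for }v\in B.
\end{equation}

(i) The continuous function $w(v)+\|v\|^\beta$ is $O(\|v\|^\beta)$ near the origin and negative for large $\|v\|$. Since $\beta>\alpha$, it is at most $Kr(v)$ on all of $\R^d$ for some $K$. Then $U:=Kr-w$ satisfies $U(v)\ge\|v\|^\beta$ everywhere, and by \eqref{eq:w}, $U(v)-TU(v)\ge\|v\|^\beta$ on $B$. Consequently, each of the two functions $g:=\pm f-\delta U$ satisfies $g\le Tg$ and $g\le|f|$ on $B$, and $g\le0$ outside $B$. Lemma~\ref{lem:comp} gives $|f|\le\delta U$, and $U\le Kr$ on $B$ by \eqref{eq:w}.

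(ii) The function $r+w$ is negative for large $\|v\|$, hence bounded above. So there is $c>0$ such that $g:=c(r+w)-G\le0$ outside $B$. On $B$ we have $g\le Tg$ by \eqref{eq:w}, and $g\le c(r+w)\le C\|v\|^p$. Lemma~\ref{lem:comp} gives $G\ge c(r+w)$, which is at least $cr$ on $B$.
\end{proof}

\section{Supporting Lemmas}

We work under the assumptions of Theorem~\ref{thm:main}, with $p$ and $\beta$ as in \eqref{eq:pbeta}. Nothing below depends on the preceding appendix. The first lemma is a strong minimum principle, and it is the only place where the full support of $a$ is used.

\begin{lemma}\label{lem:min}
Let $f\in\cC$ be nonnegative, with $Tf\le\lambda f$ for some constant $\lambda$. If $f(v)=0$ for some $v\neq0$, then $f\equiv0$.
\end{lemma}

\begin{proof}
We have $\E f(Mv)=0$. The integrand is a nonnegative continuous function of $(a_1,\dots,a_b)$, whose law has full support, so it vanishes identically. Setting $a_2=\dots=a_b=0$, we get $f(v-\xi\xi^Tv)=0$ for every $\xi\in\R^d$. If $z\in\R^d$ satisfies $z^Tv<\|v\|^2$, then $\xi:=(v-z)/\sqrt{(v-z)^Tv}$ gives $v-\xi\xi^Tv=z$. Thus $f$ vanishes on the half-space $\{z:z^Tv<\|v\|^2\}$, which contains $-v$. Repeating the argument at $-v$, we find that $f$ vanishes on $\{z:z^Tv>-\|v\|^2\}$. These two half-spaces cover $\R^d$.
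\end{proof}

The next lemma is the maximum principle used in the proof of Proposition~\ref{prop:barrier}.

\begin{lemma}\label{lem:comp}
Let $g\in\cC$ satisfy $g\le Tg$ and $g(v)\le C\|v\|^p$ on $B$, and $g\le0$ outside $B$. Then $g\le0$ everywhere.
\end{lemma}

\begin{proof}
On all of $\R^d$, we have $g^+\le Tg^+$ and $g^+(v)\le C\|v\|^p$. Iterating,
\[
g^+(v)\le T^kg^+(v)\le C\|v\|^p\,\E\|\Pi_k\|^p,
\]
which tends to zero as $k\to\infty$ because $h(p)<1$ by \eqref{eq:hpbeta}.
\end{proof}

We now construct the homogeneous eigenfunctions of $T$ from which the barrier is built. For spherically symmetric inputs, they are simply multiples of $\|v\|^s$.

\begin{lemma}\label{lem:eigen}
For $s\in\{\alpha,\beta\}$, there is an even, $s$-homogeneous function $r_s\in\cC$, positive on $\Sph$, such that $Tr_s=h(s)r_s$.
\end{lemma}

\begin{proof}
For $\lambda>h(s)$, define
\[
Z_\lambda:=\sum_{k\ge0}\lambda^{-k}\,\E\|\Pi_k\|^s,\qquad
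\phi_\lambda(v):=\frac1{Z_\lambda}\sum_{k\ge0}\lambda^{-k}\,\E\|\Pi_kv\|^s.
\]
By \eqref{eq:h}, $Z_\lambda$ is finite and tends to infinity as $\lambda\downarrow h(s)$. The function $\phi_\lambda$ is even and $s$-homogeneous, with $0\le\phi_\lambda(v)\le\|v\|^s$. Shifting the index of summation gives
\begin{equation}\label{eq:resolvent}
T\phi_\lambda(v)=\lambda\big(\phi_\lambda(v)-\|v\|^s/Z_\lambda\big).
\end{equation}
Let $\omega$ be the modulus of continuity of $\|\cdot\|^s$ on $B$. For every matrix $A$ and all $v,v'\in B$,
\[
\big|\|Av\|^s-\|Av'\|^s\big|\le\|A\|^s\,\omega(\|v-v'\|),\qquad
\sum\nolimits_{i=1}^d\|A\mathbf e_i\|^s\ge d^{-s/2}\|A\|^s,
\]
where the second bound follows from $\|A\|\le\sqrt d\,\max_i\|A\mathbf e_i\|$. Hence $|\phi_\lambda(v)-\phi_\lambda(v')|\le\omega(\|v-v'\|)$ on $B$, and $\sum_i\phi_\lambda(\mathbf e_i)\ge d^{-s/2}$. By the Arzel\`a--Ascoli theorem and homogeneity, $\phi_\lambda$ converges locally uniformly along some sequence $\lambda\downarrow h(s)$. The limit $r_s$ is continuous, nonnegative, even, $s$-homogeneous and not identically zero. Dominated convergence in \eqref{eq:resolvent} gives $Tr_s=h(s)r_s$, and Lemma~\ref{lem:min} shows that $r_s$ is positive on $\Sph$.
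\end{proof}

The last lemma is the standard construction of the stationary solution \citep[see, e.g.,][]{BDM16}, which we include for completeness.

\begin{lemma}\label{lem:stat}
The recursion \eqref{eq:rec} has a stationary solution $X$, unique in law, and $x_k\to X$ in distribution for every (possibly random) $x_0$. Moreover, $\E\|X\|^p<\infty$, and $X$ is not almost surely constant.
\end{lemma}

\begin{proof}
Put $X:=\sum_{j\ge1}M_1\cdots M_{j-1}q_j$. The $p$-th moment of the $j$-th term is at most $\E\|\Pi_{j-1}\|^p\,\E\|q\|^p$, which decays geometrically since $h(p)<1$. So the series converges absolutely almost surely and $\E\|X\|^p<\infty$, by the subadditivity of $z\mapsto z^p$ if $p\le1$ and by Minkowski's inequality if $p>1$. We have $X=M_1X'+q_1$, where $X'$ is a copy of $X$ independent of $(M_1,q_1)$, so the law of $X$ is stationary.

Reversing the order of the first $k$ pairs shows that $x_k-\Pi_kx_0=\sum_{j=1}^kM_k\cdots M_{j+1}q_j$ has the law of the $k$-th partial sum of $X$. Since $\|\Pi_k\|\to0$ in probability, $x_k\to X$ in distribution. Starting the recursion from any stationary law proves uniqueness.

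Finally, if $X$ were almost surely equal to a point $x$, then $Mx+q=x$ almost surely, that is, $\sum_{i=1}^ba_i(a_i^Tx-y_i)=0$. The summands are i.i.d.\ and square integrable, so each would have zero mean and zero covariance. This contradicts \textbf{(A2)}.
\end{proof}

\end{document}
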